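# THE DETERMINANTAL GEOMETRY OF BINARY TREE MODELS AND THE LOCAL RIGIDITY OF GENERAL MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every distribution in a binary tree model with hidden variables is a determinantal point process with an explicit real, nonsymmetric kernel. We then ask which other models share the closure properties of tree models. We work near the distribution under which all variables agree. There we consider analytic manifolds that treat the states symmetrically, are closed under noise and reweighting of single variables, and have marginalization maps of constant rank. We classify those in which no margin on three variables (four, in the binary case) is saturated. With three or more states they are exactly the general Markov models on trees. With two states they are indexed by cactus split systems, and all of them are determinantal. Finally, for binary models on trivalent trees with nonnegative edge covariances, we identify the inequality constraints with total nonnegativity in a Grassmannian.

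*Key words and phrases.* general Markov models, hidden variables, determinantal point processes, hyperdeterminants, split systems, cactus, total positivity.

## 1. Introduction

Tree models are among the few hidden variable models whose geometry is understood in detail. In the binary case their equations were found by Allman and Rhodes [1]. Zwiernik and Smith [19] introduced tree cumulants in order to describe the inequalities, and further descriptions appear in [2][3][12].

Three questions are raised in [19]. Is the appearance of the $2\times2\times2$ hyperdeterminant part of a general phenomenon? How are binary and Gaussian tree models related? How far does the theory extend beyond trees? The last question has a counterpart in phylogenetics, where one would like to extend the general Markov model to systems of incompatible splits [6][18]. Our approach to all three starts from the following observation.

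**Example 1.** Let $X_1,X_2,X_3$ be binary and independent given a binary hidden variable $H$. Put $\lambda=\mathbb EH$, $\lambda_i=\mathbb EX_i$, $\eta_i=\mathbb E(X_i|H=1)-\mathbb E(X_i|H=0)$ and

$$K=\begin{pmatrix}\lambda_1&\eta_1\lambda&\eta_1\lambda\\ \eta_2(\lambda-1)&\lambda_2&\eta_2\lambda\\ \eta_3(\lambda-1)&\eta_3(\lambda-1)&\lambda_3\end{pmatrix}.$$

The moments $\mathbb E\prod_{i\in I}X_i$ are the principal minors of $K$. With $c=K_{12}K_{23}K_{31}$ and $c'=K_{13}K_{32}K_{21}$, the central moments and the hyperdeterminant are

$$\mu_{ij}=-K_{ij}K_{ji},\qquad \mu_{123}=c+c',\qquad \operatorname{Det}P=\mu_{123}^2+4\mu_{12}\mu_{13}\mu_{23}=(c-c')^2. \tag{1}$$

We prove that such a kernel exists for every binary tree model and all parameter values (Theorem 7). It plays the part of a Gaussian covariance matrix: splits become blocks of rank one, and the inequalities take a Gaussian form (Theorem 18).

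Our main result, Theorem 11, shows that this structure is forced. We isolate three closure properties of tree models, none of which mentions a graph or a hidden variable. We then classify, locally, all smooth models that have these properties and have no saturated small margin. For three or more states only trees occur. For two states there is one further phenomenon: nodes of the tree may be replaced by cycles, and the resulting models are determinantal. The largest of them has $n^2-n+1$ parameters and contains all trees compatible with a circular order of the $n$ leaves.

Some parts of this picture have precedents. Borodin's theorem on loop-free Markov chains [5] implies that a fully observed two-state chain is determinantal. Holtz and Sturmfels [11] showed that the hyperdeterminant vanishes on the principal minors of symmetric matrices, which is the case $c=c'$ of (1). Off-diagonal blocks of rank one are central to the study of matrices with equal principal minors [7][13]. Galashin and Pylyavskyy [10] related planar Ising models without external field to the positive orthogonal Grassmannian. Sumner, Holland and Jarvis [18] constructed an extension of the general Markov model to arbitrary split systems, and Theorem 11 limits the closure properties that any such extension can have. We know of no earlier determinantal representation of general binary tree models and of no earlier classification of this kind.

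Section 2 sets up the models. Section 3 constructs the kernel and ends with the main theorem. Section 4 determines the possible tangent spaces, Section 5 realizes them, and Section 6 completes the proof. Section 7 treats the inequalities.

## 2. Tree models and regular models

### 2.1. Preliminaries on splits

A *split* $A|B$ of $[n]=\{1,\dots,n\}$ is a partition into two nonempty sets. It is *trivial* if one side is a singleton. A *split system* $\mathcal S$ is a set of splits containing all trivial ones. We write $A\in\mathcal S$ if $A|A^c\in\mathcal S$, and $\mathcal S_J$ for the system induced on $J\subseteq[n]$.

Two splits *cross* if all four intersections of their sides are nonempty. The systems without crossing pairs are exactly the systems $\mathcal S(T)$ of edge splits of trees $T$ with leaf set $[n]$ and no nodes of degree two [16, Theorem 3.1.4].

We say that $\mathcal S$ *displays* $ij|kl$ if one of its splits separates $\{i,j\}$ from $\{k,l\}$. It is *weakly compatible* [4] if there are no four leaves on which it displays all three pairings. A *cactus system* is a weakly compatible system such that $A\cap B\in\mathcal S$ whenever $A,B\in\mathcal S$ cross. In a cactus system

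$$A,B\in\mathcal S,\quad A\cap B\ne\emptyset,\quad A\cup B\neq[n]\quad\Longrightarrow\quad A\cap B,\ A\cup B\in\mathcal S. \tag{2}$$

Examples are $\mathcal S(T)$ and the system of all arcs of a circular order. The name comes from the representation of minimum cuts by graphs with edge-disjoint cycles [8][9]. Restrictions of cactus systems are cactus systems.

The next two lemmas are essentially known, the first from [4] and the second from [8][9]. We include proofs for completeness.

**Lemma 2.** *Let $\mathcal S$ be weakly compatible. If $A|B$ is a split and $\mathcal S$ displays $aa'|bb'$ for all distinct $a,a'\in A$ and $b,b'\in B$, then $A|B\in\mathcal S$.*

*Proof.* This is clear for $n\le4$. Let $n\geq5$ and $|A|\ge3$, and suppose $A\notin\mathcal S$. For each $a\in A$, induction shows that $(A\setminus a)|B$ lies in the restriction to $[n]\setminus a$. Hence $A\setminus a\in\mathcal S$. Three choices $a_1,a_2,a_3$ display all three pairings of $\{a_1,a_2,a_3,b\}$ for any $b\in B$, a contradiction. □

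**Lemma 3.** *For every cactus system there is a circular order of $[n]$ in which all its members are arcs.*

*Proof.* We use induction and may assume $n\ge4$. Suppose a nontrivial $A|B\in\mathcal S$ crosses no split of $\mathcal S$. Choose $a\in A$, $b\in B$ and circular orders for the restrictions to $A\cup b$ and $B\cup a$. Delete $b$ and $a$ and concatenate the two resulting lists. Every split has a side inside $A$ or inside $B$, so this order works.

Otherwise every nontrivial split is crossed. Let $\Gamma$ be the graph whose edges are the two-element members of $\mathcal S$. We show by induction on $|A|$ that each $A\in\mathcal S$ with $|A|\le n-2$ is connected in $\Gamma$.

If $|A|\ge2$, take $B\in\mathcal S$ crossing $A$. Then $A\cap B$ and $A\setminus B$ are connected. Let $U\subseteq A$ be a minimal member of $\mathcal S$ meeting both of them. By (2), $C=U\cap B$ and $D=U\setminus B$ belong to $\mathcal S$. Suppose $|C|\ge2$. Some $F\in\mathcal S$ crosses $C$, and after complementing we may assume that $F$ meets $D$. If $F\cup U\ne[n]$, then $F\cap U$ contradicts the minimality of $U$. If $F\cup U=[n]$, then $F^c$ does. So $|C|=1$, likewise $|D|=1$, and $U$ is an edge joining the two parts of $A$.

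By weak compatibility all degrees in $\Gamma$ are at most two. Suppose a cycle $v_1,\dots,v_m$ misses a leaf $z$. Then (2) gives $\{v_3,\dots,v_m,v_1\}\in\mathcal S$, so all three pairings of $\{v_1,v_2,v_3,z\}$ are displayed, which is impossible. Thus $\Gamma$ is a spanning cycle or a union of paths, and any circular order extending $\Gamma$ works. □

### 2.2. Regular models

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. The space $\mathcal E_J$ of real tables for the variables in $J$ has the *words* $x\in\Sigma^J$ as a basis. We do not normalize tables, and we omit the subscript when $J=[n]$.

Marginalization $d_J:\mathcal E\to\mathcal E_J$ sends a word $x$ to its restriction $x_J$. For a $q\times q$ matrix $g$, the linear map $g_i$ replaces the letter $a$ in position $i$ by $\sum_bg_{ab}\,b$. Let $o$ be the sum of the $q$ constant words. Up to scale, this is the distribution under which all variables agree and are uniform. It belongs to every tree model.

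**Definition 4.** A *regular model* is a germ $Z$ at $o$ of a real analytic submanifold of $\mathcal E$ such that:

- **(R1)** $Z$ is invariant under permutations of $\Sigma$ applied to all variables at once;
- **(R2)** $g_ip\in Z$ for all $i$, all $p\in Z$ near $o$, and all $g$ near the identity;
- **(R3)** every $d_J$ has constant rank on $Z$.

The image germs $Z_J=d_J(Z)$ are then regular models. We call $Z$ *constrained* if $Z_J$ has positive codimension in $\mathcal E_J$ for all $|J|=3$ when $q\ge3$, and for all $|J|=4$ when $q=2$.

A matrix near the identity is a positive diagonal matrix times a matrix with row sums one. So (R2) expresses closure under reweighting by a function of one variable, as in conditioning on noisy evidence, and under noise in one variable. The germ records only equality constraints, which is why we allow slightly negative entries.

Applying an invertible, strictly positive transition matrix to every variable moves $o$ to a strictly positive table and commutes with marginalization. There (R3) says that the Fisher information of each subvector has constant rank. The sizes three and four are the smallest for which (R2) permits any equation, as Lemma 13 will show.

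### 2.3. General Markov models

Let $T$ be a tree with leaf set $[n]$, rooted at an inner node. A root distribution and a transition matrix on each edge define a Markov process $(Y_v)$. The *general Markov model* $\mathcal M_T$ is the set of resulting distributions of the leaf variables $X_1,\dots,X_n$.

Suppose $n\ge3$ and $T$ has no nodes of degree two. Let the root weights vary near $(1,\dots,1)$, and let the edge matrices vary near the identity among real matrices with row sums one. Denote the image germ by $Z_T$.

A *word of a split* is a word with two letters that is constant on each side. Let $W(\mathcal S)$ consist of the constant words and the words of the splits in $\mathcal S$.

**Lemma 5.** *$Z_T$ is a constrained regular model whose tangent space at $o$ is spanned by $W(\mathcal S(T))$.*

*Proof.* The derivatives in the root weights are the constant words. The derivative in an off-diagonal entry $(a,b)$ on the edge $e$ is the word equal to $b$ below $e$ and to $a$ elsewhere, minus the constant word $a$. So the parametrization is an immersion with the stated tangent space.

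Property (R1) is clear. For (R2), absorb $g$ into the pendant edge, factor out the diagonal matrix of row sums, absorb it into the edge above, and continue to the root. For $|J|\geq 3$, rerooting and multiplying matrices along paths shows that $d_J$ maps $Z_T$ into the germ of the tree induced on $J$. This map is surjective on tangent spaces, as is $d_J:Z_T\to\mathcal E_J$ for $|J|\le2$. This gives (R3). The tangent spaces of the margins show that $Z_T$ is constrained. □

## 3. Kernels and tree models

In Sections 3.1–3.3 we take $q=2$.

### 3.1. Moments and kernels

Let $K$ be a real $n\times n$ matrix with rows $K_i$, and let $e_i$ be the unit row vectors. Define $P_K(x)$ as the determinant whose $i$th row is $K_i$ if $x_i=1$ and $e_i-K_i$ if $x_i=0$. By multilinearity, $P_K$ is the unique table of total mass one with moments

$$\mathbb E\prod_{i\in I}X_i=\det K[I,I]\qquad(I\subseteq[n]).$$

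We call $K$ a *kernel* of this table. If $P_K\ge0$, it is the law of a determinantal point process. Formula (1) holds for every kernel.

**Lemma 6.** *The following operations act on kernels as stated.*

1. *The margin on $J$ has kernel $K[J,J]$. Transposition and conjugation by a diagonal matrix do not change $P_K$.*
2. *Passing $X_i$ through transition probabilities $\theta_{1|0},\theta_{1|1}$ replaces $K_i$ by $\eta K_i+\theta_{1|0}e_i$, where $\eta=\theta_{1|1}-\theta_{1|0}$.*
3. *Multiplying the table by $t^{x_m}$ and normalizing replaces $K_{ab}$ by $t^{\mathbf 1[a=m]}(K_{ab}-cK_{am}K_{mb})$, where $c=(t-1)/(1+(t-1)K_{mm})$ and the denominator is assumed nonzero.*
4. *Inserting an exact copy of $X_i$ in position $i+1$ duplicates row $i$ and column $i$ and then subtracts $1$ from the entry $(i+1,i)$.*

*Proof.* Operations like those in parts 1–3 are standard; see for example [14]. Part 1 is clear from the moments, and part 2 follows by multilinearity.

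For part 3, multiply the row used when $x_m=1$ by $t$. Adding the two rows available for each variable now gives the matrix $M=I+(t-1)e_m^{\mathsf T}K_m$. Multiplying all rows on the right by $M^{-1}=I-c\,e_m^{\mathsf T}K_m$ normalizes the table and gives the stated kernel.

For part 4, only principal minors containing both $i$ and $i+1$ need checking. Subtracting row $i$ from row $i+1$ leaves $-e_i$. Expansion along this row gives the corresponding minor of $K$. □

### 3.2. A kernel for the general Markov model

Number the leaves of a rooted tree from left to right, so that the leaves below any node form an interval. Write $\lambda_v=\mathbb EY_v$. For an edge $e$ put $\eta_e=\theta_{1|1}-\theta_{1|0}$, and let $\eta_{v,i}$ be the product of the $\eta_e$ on the path from $v$ down to $i$.

**Theorem 7.** *For every binary Markov process on a rooted tree, the leaf distribution is $P_K$, where $K_{ii}=\lambda_i$ and*

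$$K_{ij}=\begin{cases}\eta_{v,i}\,\lambda_v&\text{if } i<j,\\ \eta_{v,i}\,(\lambda_v-1)&\text{if } i>j.\end{cases} \tag{3}$$

*Here $v$ is the most recent common ancestor of $i$ and $j$.*

*Proof.* Generate the process from the root, keeping an ordered list of variables. The initial list consists of the root variable, whose kernel is its mean. Each step either copies a variable, placing the copy next to it, or passes a variable along an edge.

We claim that (3) holds throughout, with $v$ the node at which the two lines of descent separated. By Lemma 6(4), copying at $v$ creates the entries $\lambda_v$ and $\lambda_v-1$ and duplicates the others. By Lemma 6(2), passing along $e$ multiplies the off-diagonal entries of one row by $\eta_e$ and updates the mean. □

Observed inner nodes are covered as well, by attaching leaves with identity transition matrices.

**Remark 8.** Suppose the subtree spanned by $I$, $|I|\ge2$, has root $r$ and degrees at most three. By [19, Proposition 13] its tree cumulant is

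$$\kappa_I=\lambda_r(1-\lambda_r)\prod_{v\text{ inner}}(1-2\lambda_v)^{\deg v-2}\prod_e\eta_e.$$

Sum the products $K_{i_1i_2}K_{i_2i_3}\cdots K_{i_mi_1}$ over the $2^{|I|-2}$ cyclic orders of $I$ given by planar drawings of the subtree. By (3) each $\eta_e$ occurs once in each product, and the two orientations at a trivalent node contribute $\lambda_v$ and $\lambda_v-1$. The sum is therefore $(-1)^{|I|-1}\kappa_I$.

### 3.3. Cactus models

Let $\mathcal N_n$ be the set of positive multiples of the tables $P_K$ with

$$K_{ij}>0>K_{ji}\qquad\text{for all } i<j. \tag{4}$$

By Theorem 7 it contains $o$ and every left-to-right numbered tree distribution with all $\eta_e>0$ and all $\lambda_v\in(0,1)$.

**Proposition 9.** *$\mathcal N_n$ is an analytic submanifold of $\mathcal E$ of dimension $n^2-n+2$. A kernel satisfying (4) can be normalized by diagonal conjugation so that $K_{1j}=1$ for $j>1$. It is then given by $K_{ii}=\lambda_i$, $K_{j1}=-\mu_{1j}$ and*

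$$K_{ij}=\frac{\sqrt{\operatorname{Det}P^{1ij}}-\mu_{1ij}}{2\mu_{1j}},\qquad K_{ji}=-\frac{\sqrt{\operatorname{Det}P^{1ij}}+\mu_{1ij}}{2\mu_{1i}}\qquad(1<i<j),$$

*where $P^{1ij}$ is the margin of $P_K$ on $\{1,i,j\}$.*

*Proof.* By (1) the two cycle products on $\{1,i,j\}$ are the roots of $t^2-\mu_{1ij}t-\mu_{1i}\mu_{1j}\mu_{ij}$. By (4), $K_{1i}K_{ij}K_{j1}$ is the negative root. This gives the formulas. They define an analytic left inverse of $K\mapsto P_K$ on the open set of normalized tables with positive covariances. So this map embeds the $(n^2-n+1)$-dimensional set of normalized kernels. □

**Definition 10.** Let $\mathcal S$ be a cactus system. Using Lemma 3, number the leaves so that its members are arcs of the cyclic order $1,\dots,n$. The *cactus model* $Z_{\mathcal S}$ is the germ at $o$ of the subset of $\mathcal N_n$ defined by

$$K_{ik}K_{jl}=K_{il}K_{jk} \tag{5}$$

for all distinct $i,j,k,l$ in cyclic order such that $\mathcal S$ does not display $jk|li$.

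### 3.4. The main theorem

**Theorem 11.** *Let $n\ge3$.*

1. *For $q\ge3$ the constrained regular models are exactly the germs $Z_T$ of general Markov models on trees.*
2. *For $q=2$ the map $\mathcal S\mapsto Z_{\mathcal S}$ is a bijection from cactus systems to constrained regular models. The germ $Z_{\mathcal S}$ does not depend on the chosen circular order, has dimension $2|\mathcal S|+1$ after normalization, and equals $Z_T$ when $\mathcal S=\mathcal S(T)$.*

The assumption of being constrained can be removed for families in which variables may be copied, as they are at a speciation event.

**Corollary 12.** *For every $n\geq1$ let $Z_n$ be a regular model on $n$ variables. Suppose that deleting a variable maps $Z_{n+1}$ into $Z_n$, and that inserting a copy of a variable next to it maps $Z_n$ into $Z_{n+1}$. Then either every $Z_n$ has full dimension, or $q=2$ and every $Z_n$ is the germ of $\mathcal N_n$.*

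Both results are proved in Section 6.

## 4. The tangent space of a regular model

Let $h=(h_i(a))$ be a real array with $\sum_ih_i(a)=0$ for every $a\in\Sigma$. Put $h(x)=\sum_ih_i(x_i)$, and let $e^h$ multiply each word $x$ by $e^{h(x)}$. This map fixes $o$. The *weight* of $x$ is the linear form $h\mapsto h(x)$.

Distinct words have distinct weights unless both are constant. Indeed, equal weights mean that $\mathbf 1[x_i=a]-\mathbf 1[y_i=a]$ is independent of $i$ for each $a$. If $x_i=a\neq b=y_i$ at one position, the same then holds at every position.

**Lemma 13.** *Let $Z$ be a germ of an analytic submanifold at $o$ satisfying (R2). Its tangent space $L$ is spanned by a set $W$ of words, which contains all words differing from a constant word in at most one position. If $N$ is the span of the remaining words, then*

$$Z=\{o+u+F(u):u\in L\},\qquad F(e^hu)=e^hF(u)\quad\text{for small }h, \tag{6}$$

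*where $F$ is an analytic germ from $L$ to $N$ with $F(u)=O(|u|^2)$.*

*Proof.* Differentiating (R2) shows that

$$\xi_ip\ \text{ is tangent to }Z\text{ at }p\quad\text{for every }q\times q\text{ matrix }\xi. \tag{7}$$

If $\xi$ is the matrix unit $(b,c)$, then $\xi_io$ is the word equal to $c$ in position $i$ and to $b$ elsewhere. So $L$ contains these words, including the constant ones. The maps $e^h$ preserve $Z$ and fix $o$, so $L$ is the sum of its intersections with the weight spaces. It is therefore spanned by words. Since $e^h$ also preserves $N$, the function whose graph is $Z$ is equivariant. □

If $Z$ is regular, the tangent words of $Z_J$ are $W_J=\{x_J:x\in W\}$. The next lemma is the key step. It compares two computations of one second derivative, one from reweighting and one from noise.

**Lemma 14.** *Let $Z$ be regular, $x,z\in W$ and $b\in\Sigma$. Suppose that $x_s=z_s=b$ at some position $s$, and that $x_t\ne b$ and $z_t\neq b$ at some position $t$. Let $i\in J\subseteq[n]$ be such that*

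$$x_i=b,\qquad z_i=c\ne b,\qquad z_j=b\quad\text{for } j\in J\setminus i.$$

*Then the word $y$ obtained from $x_J$ by changing its $i$th letter to $c$ lies in $W_J$.*

*Proof.* Take $h_s(b)=1$, $h_t(b)=-1$ and all other entries zero. Then $h(x)+h(z)=2$, whereas $h(w)\le1$ for every word $w$. By (6) the coefficient of $\alpha\beta$ in $F(\alpha x+\beta z)$ vanishes.

Let $f$ be any analytic germ vanishing on $Z_J$. The coefficient of $\alpha\beta$ in the identity

$$f\big(d_J(o+\alpha x+\beta z+F(\alpha x+\beta z))\big)=0$$

gives $d^2f(x_J,z_J)=0$ at $o_J$.

Now let $\xi$ be the matrix unit $(b,c)$, so that $\xi_io_J=z_J$ and $\xi_ix_J=y$. By (7), $df_p(\xi_ip)=0$ for all $p\in Z_J$. Differentiating at $o_J$ in the tangent direction $x_J$ gives

$$d^2f(x_J,z_J)+df(y)=0.$$

Hence $df(y)=0$ for every such $f$, and $y$ is tangent to $Z_J$. □

**Proposition 15.** *If $Z$ is a constrained regular model, then $W=W(\mathcal S)$ for a cactus system $\mathcal S$. If $q\ge3$, no two splits of $\mathcal S$ cross.*

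*Proof.* Let $q\ge3$. If $W_J$ with $|J|=3$ contained a word with three different letters, then by (R1) and Lemma 13 it would contain all words. So every word of $W$ has at most two letters, and (R1) gives $W=W(\mathcal S)$ for a split system $\mathcal S$.

Suppose two splits cross, and let $a,b,c$ be distinct letters. After renumbering, there are $x,z\in W$ whose first four letters are $abba$ and $bbcc$. Lemma 14 with $s=2$, $t=4$, $J=\{1,2,3\}$ and $i=3$ gives $abc\in W_J$, a contradiction.

Let $q=2$. Again $W=W(\mathcal S)$, and being constrained means that $\mathcal S$ is weakly compatible. Let $A,B\in\mathcal S$ cross. By Lemma 2 it suffices to show that $kl|ij$ is displayed whenever $k,l\in A\cap B$ and $i,j\notin A\cap B$.

This is clear if $i,j$ both lie outside $A$ or both lie outside $B$. Otherwise we may assume $i\in A\setminus B$ and $j\in B\setminus A$. Apply Lemma 14 to the indicator words $x$ of $A$ and $z$ of $B$, with $b=1$, $s=k$, $t\notin A\cup B$ and $J=\{i,j,k,l\}$. It shows that the indicator word of $\{k,l\}$ lies in $W_J$, as required. □

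## 5. Regularity of the cactus models

**Proposition 16.** *For every cactus system $\mathcal S$, the germ $Z_{\mathcal S}$ is a constrained regular model with tangent words $W(\mathcal S)$.*

*Proof. Smoothness.* Call an equation (5) *elementary* if $j=i+1$ and $l=k+1$ modulo $n$. Each nontrivial arc split $[j,k]\,|\,[l,i]$ outside $\mathcal S$ gives two elementary equations, those for $(i,j,k,l)$ and $(k,l,i,j)$.

The elementary equations imply the others. If $jk|li$ is not displayed, they make all adjacent $2\times2$ minors of the block with rows $[i,j]$ and columns $[k,l]$ vanish. Its entries are nonzero, so it has rank one.

By (4) the two sides of an elementary equation have the same sign, so the equation is linear in the coordinates $\log|K_{ab}|$. Among its four entries, $K_{il}$ is the only one for which $(b-a)\bmod n$ is largest, and different equations have different entries $K_{il}$. The equations are therefore linearly independent. They are invariant under diagonal conjugation, so they remain independent on normalized kernels. By Proposition 9, $Z_{\mathcal S}$ is a manifold of dimension

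$$n^2-n+2-2\left(\tbinom n2-|\mathcal S|\right)=2|\mathcal S|+2.$$

*Invariance.* Exchanging the two states corresponds to $K\mapsto I-K^{\mathsf T}$, which preserves (4) and (5). This proves (R1).

The operations in (R2) preserve (4) by continuity. Noise rescales the off-diagonal entries of a row, so it preserves (5). For reweighting at $m$, consider an elementary equation and put $R=\{i,j\}$, $C=\{k,l\}$. By Lemma 6(3) it suffices to show that

$$K[R,C\cup m]\quad\text{or}\quad K[R\cup m,C]\quad\text{has rank one.}$$

This is immediate if $m\in R\cup C$. Since the system (5) is invariant under transposition, we may otherwise assume that the cyclic order is $i,j,m,k,l$.

If $jm|ki$ is not displayed, equation (5) for $(i,j,m,k)$ gives the first alternative. If $mk|lj$ is not displayed, equation (5) for $(j,m,k,l)$ gives the second. If both are displayed, $\mathcal S$ contains two arcs that meet in $m$ and have union $[j,k]$. Then $[j,k]\in\mathcal S$ by (2), contrary to the choice of the equation. This proves (R2).

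*Tangent space.* First consider $\mathcal N_n$, which is the case where $\mathcal S$ consists of all arcs. Lemma 13, and Theorem 7 for trees with one inner edge, show that the constant words and all arc words are tangent to it. There are $n^2-n+2$ such words, so they span its tangent space. By Lemma 13 the tangent space of $Z_{\mathcal S}$ is spanned by some of them.

Let $x$ be a word of an arc split $[j,k]\,|\,[l,i]$ outside $\mathcal S$. Multiplying its two elementary equations and using (1) gives $\Delta_{ik}\Delta_{jl}=\Delta_{il}\Delta_{jk}$ on $Z_{\mathcal S}$, where $\Delta_{ab}$ is the determinant of the $2\times2$ margin on $\{a,b\}$. At $o+\varepsilon x$ the left side is $1$ and the right side is $(1+\varepsilon)^2$. So $x$ is not tangent. Counting dimensions, the tangent words are exactly $W(\mathcal S)$.

*Margins.* By Lemma 6(1), $d_J$ maps $Z_{\mathcal S}$ into $Z_{\mathcal S_J}$. It is surjective on tangent spaces, so it is a submersion near $o$. This proves (R3). Weak compatibility shows that $Z_{\mathcal S}$ is constrained. □

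## 6. Proof of the main theorem

**Proposition 17.** *Two constrained regular models with the same tangent space are equal.*

*Proof.* Let $Z,Z'$ have tangent words $W=W(\mathcal S)$. For $n\le2$ both have full dimension. By induction we may assume $Z_J=Z'_J$ for all proper subsets $J$.

Write $p(u)=o+u+F(u)$ and $p'(u)=o+u+F'(u)$ for the parametrizations (6). Suppose $F\ne F'$, and let $G=\sum_{y\notin W}G_y\,y$ be the lowest homogeneous part of $F-F'$, of degree $m\ge2$. By (6),

$$G_y(e^hu)=e^{h(y)}G_y(u). \tag{8}$$

*Step 1: $G_y=0$ if $y_J\notin W_J$ for some proper subset $J$.* For every $f$ vanishing on $Z_J$,

$$0=f(d_Jp(u))-f(d_Jp'(u))=df_{o_J}(d_JG(u))+O(|u|^{m+1}).$$

So $d_JG(u)$ is tangent to $Z_J$, and its coefficient at $y_J$ vanishes. That is, the sum of the $G_w$ over all words $w$ with $w_J=y_J$ is zero. These words are nonconstant and so have distinct weights. By (8) each summand vanishes.

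*Step 2: $G$ depends only on the coordinates of words of nontrivial splits.* Let $\rho$ be the projection onto $N$ along $L$. By (7),

$$\rho\,\xi_ip(u)=dF_u\big((1-\rho)\xi_ip(u)\big),$$

and similarly for $F'$. Subtracting the two identities and comparing terms of degree $m-1$ gives $dG_u(\xi_io)=0$. The vectors $\xi_io$ include all constant words and all words of trivial splits, which proves the claim.

*Step 3.* Suppose $G_y\ne0$. By Step 1 every proper restriction of $y$ is a tangent word.

If $y$ has at least three different letters, this forces $n=3$. There are then no nontrivial splits, so $G=0$ by Step 2.

If $y$ has two letters, Lemma 2 forces $n=4$. After renumbering, $y=aabb$ and $12|34\notin\mathcal S$. Take $h_1(a)=h_2(a)=1$, $h_3(a)=h_4(a)=-1$ and all other entries zero. Then $h$ vanishes on the words of $13|24$ and $14|23$, while $h(y)=2$. Step 2 and (8) give

$$G_y(u)=G_y(e^hu)=e^2G_y(u).$$

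In both cases we have a contradiction. □

*Proof of Theorem 11.* Proposition 15 lists the possible tangent spaces. Lemma 5 and Proposition 16 realize each of them, and Proposition 17 shows that the realization is unique. Uniqueness also gives independence of the circular order and the identity $Z_{\mathcal S(T)}=Z_T$. □

*Proof of Corollary 12.* Let $W$ be the set of tangent words of all the $Z_n$. It is closed under deleting a letter and under doubling a letter. It contains every word $bcb$, and hence every word of an arc split.

Let $q\ge3$. Suppose a word of $W$ contains adjacent letters $ba$ with $a\ne b$, and let $c\ne b$. Double both letters to obtain $x=\cdots bbaa\cdots$. Let $z$ equal $c$ at the second $b$ and at the first $a$, and equal $b$ elsewhere. Apply Lemma 14, with $s$ the first $b$, $i$ the second $b$, $t$ the first $a$, and $J$ all positions except $t$. It gives $\cdots bca\cdots\in W$.

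Thus any letter can be inserted between unequal neighbours. Repeatedly inserting a third letter produces arbitrarily many pairs of unequal neighbours. Inserting prescribed letters between these pairs and deleting the rest produces any word. So every $Z_n$ has full dimension.

Let $q=2$. If $Z_4$ does not have full dimension, every $Z_n$ is constrained. Its split system contains all arcs and, by weak compatibility, nothing else. Theorem 11 shows that $Z_n$ is the germ of $\mathcal N_n$.

If $Z_4$ has full dimension, then $0101\in W$. Lemma 14 with $x=000101$, $z=010001$, $b=0$ and $J=\{1,\dots,5\}$ gives $01010\in W$, and (R1) gives $10101\in W$. So $W$ contains every word in which some letter occurs at most twice.

Now let $y\in W$ have $y_i=b\neq y_j$. Double positions $i$ and $j$ to obtain $x$. Let $z$ equal $1-b$ at the original position $i$ and at the new copy of $j$, and equal $b$ elsewhere. Lemma 14, with $J$ the original positions, shows that $y$ with its $i$th letter changed lies in $W$. Hence $W$ contains all words. □

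## 7. Inequalities and total positivity

We return to the whole binary model $\mathcal M_T$, where $T$ is now trivalent. Let $\mathcal M_T^+$ be the part obtained from processes with nonnegative covariance across every edge. For these the parameters can be chosen with all $\eta_e\ge0$. Consider the following conditions for distinct leaves $i,j,k,l$:

- **(K1)** $K_{ik}K_{jl}=K_{il}K_{jk}$ whenever $T$ displays $ij|kl$;
- **(K2)** $K_{ij}K_{jk}K_{ki}$ and $K_{ik}K_{kj}K_{ji}$ have opposite signs;
- **(K3)** $0\le\theta(i;j,k)\le1$, where $\theta(i;j,k)=K_{ii}-K_{ij}K_{ki}/K_{kj}$;
- **(K4)** $K_{il}K_{kj}/(K_{ij}K_{kl})\le1$ whenever $T$ displays $ij|kl$.

Conditions (K1), (K4) and the lower bound in (K3) have the same form as the tetrad and triple constraints on the covariance matrix of a Gaussian latent tree model [17].

Put $\tilde K_{ij}=(-1)^{i+j}K_{ij}$, and let $V(K)$ be the $2n\times n$ matrix with rows

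$$\tilde K_1,\ e_1-\tilde K_1,\ \dots,\ \tilde K_n,\ e_n-\tilde K_n.$$

The entries of $P_K$ are the maximal minors of $V(K)$ that use one row of each leaf.

**Theorem 18.** *Let $T$ be trivalent with $n\ge3$ leaves, and let $P$ be a binary table of total mass one.*

1. *Suppose all covariances of $P$ are nonzero. Then $P\in\mathcal M_T$ if and only if $P$ has a real kernel satisfying (K1)–(K4).*
2. *Number the leaves so that the splits of $T$ are arcs. Then $P\in\mathcal M_T^+$ if and only if $P$ has a real kernel $K$ satisfying (K1) such that all maximal minors of $V(K)$ are nonnegative. Zero covariances are allowed here.*

*Proof. Step 1: necessity in part 2.* Root $T$ at the neighbour of leaf $n$ and take the kernel (3). If $i$ lies below $v$ and $l$ does not, then $K_{il}$ is $\eta_{v,i}$ times a function of $l$, and $K_{li}$ does not depend on $i$. This gives (K1).

For the minors we follow the construction in Theorem 7. They are nonnegative for a single variable. Passing along an edge multiplies two adjacent rows by a matrix with nonnegative entries and determinant $\eta_e\geq0$, which preserves nonnegativity.

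By Lemma 6(4), copying $X_i$ has three effects on $V(K)$. It applies one injective linear map to all rows, it inserts two equal new rows between rows $2i-1$ and $2i$, and it negates all later rows. A nonzero maximal minor must use exactly one new row. Moving this row to the bottom cancels the sign changes, so the minor is a fixed constant times an old minor. The constant is $1$, because both tables have mass one.

*Step 2: consequences of nonnegative minors.* Put $s_{ij}=\operatorname{sgn}(j-i)$. Since $e_l$ is the sum of the two rows of leaf $l$, minors remain nonnegative if we use $e_l$ as the single row of that leaf.

Take both rows of leaf $i$, no row of leaf $j$, and $e_l$ for every other leaf. After a row addition, this is the identity matrix with row $j$ replaced by $\tilde K_i$ and moved to just before row $i$. The move has sign $s_{ij}(-1)^{i+j}$, so $s_{ij}K_{ij}\ge0$. Replacing one $e_l$ by either row of leaf $l$ gives

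$$s_{ij}(K_{ij}K_{ll}-K_{il}K_{lj})\ge0,\qquad s_{ij}\big(K_{ij}(1-K_{ll})+K_{il}K_{lj}\big)\ge0. \tag{9}$$

If $T$ displays $ij|kl$, then $i$ and $j$ lie both between $k$ and $l$ or both outside. So the signs of the moves for $(i,j)$ and $(k,l)$ multiply, and we obtain

$$s_{ij}s_{kl}(K_{ij}K_{kl}-K_{il}K_{kj})\ge0.$$

These inequalities imply (K2)–(K4) on any set of leaves whose off-diagonal entries are nonzero.

*Step 3: necessity in part 1.* Exchanging the states at suitable nodes turns $P\in\mathcal M_T$ into an element of $\mathcal M_T^+$. By Steps 1 and 2 this element has a kernel satisfying (K1)–(K4). Undoing the exchange at leaf $i$ replaces $K_i$ by $e_i-K_i$. This changes $\theta(i;j,k)$ to $1-\theta(i;j,k)$ and does not affect the other conditions.

*Step 4: sufficiency in part 1.* We use induction on $n$. Let $1,2$ be leaves with a common neighbour $v$, and let $r$ range over the other leaves. The conditions are invariant under diagonal conjugation, so by (K1) we may assume

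$$K_{r1}=K_{r2}=a_r,\qquad K_{1r}=\eta_1b_r,\qquad K_{2r}=\eta_2b_r.$$

By (K2), $K_{12}/\eta_1$ and $K_{21}/\eta_2$ have opposite signs. Rescale $(\eta_1,\eta_2)$, and $b$ inversely, so that their difference is one. Then $K_{12}=\eta_1\lambda$ and $K_{21}=\eta_2(\lambda-1)$ with $0<\lambda<1$.

Replace the indices $1,2$ by $v$, and define $K^*_{vv}=\lambda$, $K^*_{vr}=b_r$, $K^*_{rv}=a_r$, keeping the other entries. By Lemma 6, $P_K$ arises from $P_{K^*}$ by copying $v$ and applying the transition probabilities

$$K_{ii}-\eta_i\lambda,\qquad K_{ii}-\eta_i(\lambda-1)\qquad(i=1,2).$$

These four numbers are $\theta(1;2,r)$, $\theta(1;r,2)$, $\theta(2;r,1)$ and $\theta(2;1,r)$, so they lie in $[0,1]$.

If $n=3$, the conditional probabilities of $X_r=1$ given the two states of $v$ under $P_{K^*}$ are $\theta(r;2,1)$ and $\theta(r;1,2)$, and we are done.

If $n>3$, we check that $K^*$ satisfies (K1)–(K4) for the smaller tree. Off the diagonal it is a principal submatrix of $K$ with one row rescaled, so only (K3) at $v$ is new. Condition (K4) for $12|kl$ and $21|kl$ gives

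$$\lambda-1\le b_la_k/K_{kl}\le\lambda,$$

which is exactly that condition.

*Step 5: sufficiency in part 2.* By (9), $K_{ij}=0$ implies $K_{il}K_{lj}=0$. So the relation "$i=j$ or $K_{ij}\ne0$" is a preorder. After a permutation, $K$ is block triangular with respect to its equivalence classes. Hence $P$ is the product of its margins on the classes.

Within a class all covariances are positive. By Steps 2 and 4 each margin lies in the model of the subtree spanned by its class. For classes with at most two elements this follows from $P\ge0$. Since the leaf covariances are positive, the hidden states can be relabelled to make all edge covariances positive.

The subtrees of different classes share no edge. Otherwise $T$ would display $ij|kl$ with $i,k$ in one class and $j,l$ in another. Then (K1) would give $K_{il}K_{jk}\ne0$, and the classes would coincide. As $T$ is trivalent, the subtrees share no node either. Making them independent, and making the remaining nodes constant, gives a process on $T$ that shows $P\in\mathcal M_T^+$. □

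The rows of $V(K)$ belonging to a set $A$ of leaves have rank $|A|+\operatorname{rank}K[A,A^c]$. So (K1) bounds the ranks of certain sets of cyclically consecutive rows. Part 2 therefore presents $\mathcal M_T^+$ as the image of a union of cells of Postnikov's totally nonnegative Grassmannian $\operatorname{Gr}_{\ge0}(n,2n)$ [15], with the probabilities as Plücker coordinates.

## 8. Discussion

The kernel accounts for the hyperdeterminant in [19]. It is the discriminant of the quadratic equation for the two cycle products on a triple. It therefore governs identification throughout $\mathcal N_n$, and so in every constrained regular binary model.

The representation does not extend to binary graphical models with cycles. Take an Ising model without field on a cycle, with three equal negative couplings and all other couplings large and positive. It has a three-variable margin with $\mu_{123}=0$ and negative covariances. Then $\operatorname{Det}P<0$, and (1) excludes a real kernel.

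For phylogenetics, Theorem 11 has a negative and a positive side. With three or more states, including the four states of DNA, a model whose first-order directions are the words of a split system with a crossing pair cannot be regular. With two states, $\mathcal N_n$ is a smooth model whose probabilities are $n\times n$ determinants and whose parameters are explicit functions of three-variable margins. Each compatible trivalent tree has codimension $(n-2)(n-3)$ in it, which makes it a natural alternative hypothesis when testing a tree.

Some questions remain open. The classification is local and concerns equality constraints, and we have not described the inequalities of general cactus models. Closure under reweighting is used throughout the proof, and we do not know the classification without it.
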